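# Random correlations and the large-magnetization expansion of the inverse Ising problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse Ising problem for $N$ spins, each up with probability $p\to0$. The normalized pair correlations $g_{ij}$ are independent copies of a non-constant variable $g$, bounded away from $0$ and $\infty$, with mean $\bar g>1$. For $N=p^{-a+o(1)}$ and $0<a<1$, the large-magnetization expansion of Sessak and Monasson, truncated at any fixed number of spins, predicts $e^{4J_{ij}}\simeq g_{ij}$. We prove that this is correct if and only if $\mathbb E\,g^a\le1$. Otherwise the couplings obey $e^{4J_{ij}}+b\,e^{4aJ_{ij}}=g_{ij}$, up to a vanishing mean error, with an explicit $b>0$. This formula extends to $a=1$ as long as $Np=o(\ln(1/p))$. We also find the sharp size, of order $\ln(1/p)/p$, beyond which the problem has no solution with high probability.

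## 1 Introduction

Inferring the couplings $J_{ij}$ of an Ising model from its magnetizations $m_i$ and pair correlations is a standard way to analyse binary data, notably recordings of neurons [2]. Sessak and Monasson [1] expanded the solution in powers of the correlations. They showed that each additional spin in a diagram brings a factor $1-m_i^2$, and recommended the series, reordered by number of spins, for strongly magnetized data. If each spin is up with a small probability $p$, the small parameter of this series is $Np$. Roudi, Nirenberg and Latham [3] arrived at the same parameter and placed the end of the perturbative regime at $N\sim1/p$.

Here we ask what the true couplings are when the link variables $K_{ij}$ of [1] are drawn independently at random, as the couplings are in a spin glass. We take equal magnetizations and correlations that are positive on average; the precise assumptions are in Section 2. Write $N=p^{-a+o(1)}$, and let $a_c\in[0,1)$ be the largest root of $\mathbb E\,g^{a}=1$. We find four regimes.

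- For $0<a<a_c$ the expansion is correct up to $O(Np)$.
- For $a_c<a<1$ it is wrong at leading order, although each correction beyond two spins tends to zero. The inferred model attributes a finite share of the correlations to rare bursts of order $\ln N$ spins. We compute the couplings, this share and the size of the bursts.
- For $a=1$ and $Np=o(\ln(1/p))$ the couplings are, up to a vanishing mean error, $\frac14\ln(g_{ij}/\bar g)$.
- When $Np$ is proportional to $\ln(1/p)$, two phases coexist until the entropy vanishes at leading order. Beyond that point no distribution fits the data.

The procedure rests on the Pythagorean identity for relative entropy [4]. The bursts resemble the frozen states of the random energy model [5]. We bound their weight by fractional moments, as is done for directed polymers [6]. We construct them by the second moment method for cliques [7], in the truncated form used for planted subgraphs [8].

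A second mode of high activity has been seen in inferred models before. Rostami, Porta Mana and Helias [9] found it numerically, and noted that the approximation of [1] misses it. Di Carlo et al. [10] showed that neural data drive mean-field models towards a first-order transition. Castellana and Bialek [11] studied an inverse spin glass in which the distribution of the correlations is prescribed, rather than their individual values. Rigorous low-density inversions [12, 13] concern spatially decaying correlations, whereas here $\sum_j|g_{ij}-1|$ is of order $N$. To our knowledge the two thresholds, and the couplings between them, are new.

Section 2 sets out the procedure. Section 3 gives the couplings and treats $Np\to0$, and Section 4 treats larger systems. The main technical arguments are in the Appendices.

## 2 Procedure for strongly magnetized data

Put $n_i=(1+\sigma_i)/2$ and identify a configuration with its set $A$ of up spins. The data are

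$$\langle n_i\rangle=p,\qquad \langle n_in_j\rangle=p^2g_{ij}.\tag{1}$$

In the notation of [1], $m_i=2p-1$ and $K_{ij}=(g_{ij}-1)/[4(1-p)^2]$.

**Standing assumption.** The $g_{ij}$, $i<j$, are independent copies of a fixed non-constant variable $g\in[1/\Gamma,\Gamma]$, and $\bar g=\mathbb E\,g>1$.

We set $\mu=Np$ and $\ell=\ln(1/p)$, and let $p\to0$, $N\to\infty$. Random quantities converge in probability, and "whp" means with probability tending to one. For symmetric arrays we write

$$W(A)=\sum_{\{i,j\}\subset A}W_{ij},\qquad \phi^A=\prod_{\{i,j\}\subset A}\phi_{ij},\qquad T_k(W)=p^k\sum_{|A|=k}e^{W(A)} .$$

A solution of the inverse problem is a distribution $P^*$ satisfying (1) whose logarithm is a polynomial of degree two in the $n_i$. Its quadratic coefficients are $W^*_{ij}=4J^*_{ij}$. We denote its entropy by $S$, and that of independent spins with the same magnetization by $S_0$.

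A *trial distribution* is a probability $P^\circ$ that satisfies (1) and gives positive weight to every set of at most two spins. The moment vectors of these sets span the moment space affinely. So if a trial distribution exists, the data are interior to the moment polytope. Then $P^*$ exists, is unique, and maximizes the entropy under (1) [14].

Let $d(x,y)=x\ln(x/y)-x+y\ge0$ and $D(P,y)=\sum_Ad(P(A),y(A))$. If $\ln y$ has degree two, then $\ln(P^*/y)$ has the same mean under $P^\circ$ and $P^*$, so

$$D(P^\circ,y)=D(P^\circ,P^*)+D(P^*,y).\tag{2}$$

It is therefore enough to find a trial distribution close to some Ising weight $y$. To pass from divergences to couplings we use

$$x\,|\ln(x/y)|\le d(x,y)+\sqrt{2x\,d(x,y)} .\tag{3}$$

For $y\ge x$ this follows from $e^s-1-s\ge s^2/2$ with $s=\ln(y/x)$. For $y<x$ it follows from $-z-\ln(1-z)\ge z^2/2$ with $z=1-y/x$.

The construction uses three facts, proved in Appendices A, B and C.

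**A.** Suppose $\mu\to0$. Let $Q\ge0$ be a measure on sets of at least three spins such that all the numbers $r_{ij}=g_{ij}-p^{-2}\sum_{A\ni i,j}Q(A)$ are positive. Let $W$ be any array and $y(A)=e^{-\mu}p^{|A|}e^{W(A)}$. Then $P^*$ exists for small $\mu$, and

$$\begin{aligned}p^2\sum_{i<j}d(r_{ij},e^{W^*_{ij}})+D(P^*,y)\le{}& p^2\sum_{i<j}d(r_{ij},e^{W_{ij}})+\sum_AQ(A)\big[\ell|A|-W(A)\big]\\&+\sum_{k\ge3}T_k(W)+O(\mu^3).\end{aligned}\tag{4}$$

**B.** Let $W_{ij}=f(g_{ij})$ with $f$ bounded. If $\ln N/\ell\to a<1$, then $\sum_{3\le k\le\delta\ell}T_k=O(\mu^3)$ for small $\delta>0$. Without this condition, fix $\delta,c>0$ and $\theta\in(0,1]$. Then whp the sum of the $T_k$ over all $k>\delta\ell$ satisfying

$$k(\ln N-\theta\ell)+\tbinom k2\ln\mathbb E\,e^{\theta f(g)}\le-ck^2\tag{5}$$

is at most $p^3$.

**C.** Let $\phi_{ij}=\phi(g_{ij})$ be non-constant, bounded away from $0$ and $\infty$, and of mean one. Put

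$$I=\mathbb E[\phi\ln\phi]>0,\qquad k_*=2\ln N/I .$$

For each $\epsilon\in(0,1)$ there is $c>0$ such that whp, for all $3\le k\le(1-\epsilon)k_*$, there is a measure $R_k$ on $k$-sets with $0\le R_k(A)\le\phi^A/\binom Nk$ and

$$\sum_{A\ni i,j}R_k(A)=\frac{k(k-1)}{N(N-1)}X_{ij},\qquad X_{ij}\le\phi_{ij}+N^{-c},\qquad \max_i\sum_{j\ne i}|X_{ij}-\phi_{ij}|\le N^{1-c}.\tag{6}$$

## 3 General results for the couplings

### 3.1 Explicit expressions of the couplings and entropy

Fix $a\in(0,1]$. For $b\ge0$ let $w(g)$ be the real solution of

$$e^{w}+b\,e^{aw}=g .\tag{7}$$

As $b$ increases, $\mathbb E\,e^{aw}$ decreases continuously from $\mathbb E\,g^a$ to $0$. We take $b=0$ if $\mathbb E\,g^a\le1$, and otherwise fix $b>0$ by

$$\mathbb E\,e^{aw}=1 .$$

By strict convexity of $a\mapsto\mathbb E\,g^a$, we have $b>0$ exactly when $a>a_c$. Also $a_c>0$ exactly when $\mathbb E\ln g<0$.

**Theorem 1.** *Suppose $\ln N/\ell\to a\in(0,1]$ and $\mu=o(\ell)$. Then $P^*$ exists whp, and*

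$$\frac1{N^2}\sum_{i<j}\big|4J^*_{ij}-w(g_{ij})\big|\to0,\qquad \frac{S_0-S}{\mu^2}\to\frac12\,\mathbb E\big[gw-e^w+1\big].\tag{8}$$

The following picture explains (7). Among $N$ spins there are sets of up to about $2\ln N/I$ spins whose internal links follow the law of $g$ tilted by $\phi$. Their weight $p^{|A|}e^{W(A)}$ must not be large, which requires $a\,\mathbb E[\phi W]\le I$. This holds for all $\phi$ exactly when $\mathbb E\,e^{aW}\le1$. The constant $b$ plays the role of the Lagrange multiplier of this constraint.

*Proof when $\mu\to0$.* Passing to subsequences, we may assume that $\mu$ either tends to zero or is bounded below. The second case is treated in Section 4.2.

Fix a small $\epsilon>0$ and apply fact A with $W_{ij}=(1-\epsilon)w(g_{ij})$. The constants $C$ below do not depend on $\epsilon$.

Since $w$ is not constant, Jensen's inequality gives $\mathbb E\,e^{aW}<1$. If $a<1$, then (5) holds with $\theta=a$ for all $k>\delta\ell$, so $\sum_{k\ge3}T_k=O(\mu^3)$ whp. If $a=1$, this sum has expectation $O(\mu^3)$. In both cases it is $o(\mu^2)$ whp.

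If $b=0$ take $Q=0$. If $b>0$, apply fact C with $\phi=e^{aw}$ and $k=\lfloor(1-\epsilon)k_*\rfloor$, and take

$$Q=b\,p^2\,\frac{N(N-1)}{k(k-1)}\,R_k .$$

Then $r_{ij}=e^{w(g_{ij})}+b(\phi_{ij}-X_{ij})$. By (6) these numbers are bounded away from zero, and their mean distance from $e^{w(g_{ij})}$ tends to zero. The first sum on the right of (4) is thus at most $C\epsilon\mu^2$.

Since $\mathbb E[\phi w]=I/a$, the law of large numbers gives for the second sum

$$b\,p^2\sum_{i<j}X_{ij}\Big[\frac{2\ell}{k-1}-W_{ij}\Big]=\frac{b\mu^2}2\Big[\frac{I}{a(1-\epsilon)}-(1-\epsilon)\frac Ia+o(1)\Big].$$

Hence whp

$$p^2\sum_{i<j}d(r_{ij},e^{W^*_{ij}})+D(P^*,y)\le C\epsilon\mu^2 .\tag{9}$$

By (3) and the Cauchy–Schwarz inequality, $\sum_{i<j}|W^*_{ij}-\ln r_{ij}|\le C\sqrt\epsilon\,N^2$. This proves the first limit in (8).

For the entropy, use $S_0=\mu\ell+\mu-Np^2/2+O(\mu^3)$ and $\sum_Ay(A)=1-\mu^2/2+p^2\sum_{i<j}e^{W_{ij}}+o(\mu^2)$. They give

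$$D(P^*,y)=S_0-S-p^2\sum_{i<j}\big(g_{ij}W_{ij}-e^{W_{ij}}+1\big)+o(\mu^2).$$

The second limit follows from (9) on letting $\epsilon\to0$. ∎

### 3.2 Comparison with the expansion

Let $J^{(k)}_{ij}$ be the sum of all diagrams of [1] with at most $k$ spins. Appendix D shows that, for fixed $k\ge2$ and $\mu\to0$,

$$4J^{(k)}_{ij}=\ln g_{ij}+O(\mu).\tag{10}$$

Adding the loop diagrams does not change this. The matrix $\mathbf M$ of [1] has off-diagonal entries $p(g_{ij}-1)/(1-p)$, so the loops on three or more spins contribute $O(\mu)$.

The largest eigenvalue $\Lambda$ of $\mathbf M$ is also $O(\mu)$. The necessary condition $\Lambda<1$ of [1] is therefore amply satisfied for every $a<1$. Yet $w(g)<\ln g$ when $a>a_c$, so every truncation then overestimates the couplings by an amount of order one.

### 3.3 The two sides of the transition

The mean number of active pairs is $\langle\binom{|A|}2\rangle=(\bar g+o(1))\mu^2/2$. The second part of the next theorem identifies the configurations that supply them.

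**Theorem 2.** *Suppose $\ln N/\ell\to a\in(0,1)$.*

*(i) If $a<a_c$, then whp $\max_{i<j}|4J^*_{ij}-\ln g_{ij}|=O(\mu)$.*

*(ii) If $a>a_c$, put $k_*=2\ln N/\mathbb E[aw\,e^{aw}]$ and fix $\gamma\in(0,1)$. In the sum $2\mu^{-2}\sum_A\binom{|A|}2P^*(A)$, the sets of two spins contribute $\bar g-b+o(1)$, the sets with $\big||A|-k_*\big|\le\gamma k_*$ contribute $b+o(1)$, and all others contribute $o(1)$.*

*Proof.* Part (i) is proved in Appendix D.

For (ii), the function $\theta\mapsto\ln\mathbb E\,e^{\theta w}$ vanishes at $\theta=a$ with derivative $I/a$, and $\ell=(1+o(1))k_*I/(2a)$. For $f=w+\eta$ with $\eta>0$, $\theta=a+\tau\le1$ and $k>\delta\ell$, the left side of (5) is therefore at most

$$\frac{k^2}2\Big[\frac{\tau I}a\Big(1-\frac{k_*}k\Big)+C\tau^2+\eta+o(1)\Big].\tag{11}$$

Take $\tau$ small and positive for $k<(1-\gamma)k_*$, and small and negative for $k>(1+\gamma)k_*$. Then take $\eta$ small. Let $\mathcal K$ be the set of sizes $k\ge3$ outside the window. Fact B gives $\sum_{k\in\mathcal K}T_k(w+\eta)=O(\mu^3)$ whp.

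Now $d(x,ye^t)\ge0$ implies $tx\le d(x,y)+ye^t$. Apply this with $x=P^*(A)$, the weight $y$ of Section 3.1, and $t=\frac\eta2\binom{|A|}2$. For small $\epsilon$ we have $W+\eta/2\le w+\eta$, so (9) gives

$$\frac\eta2\sum_{|A|\in\mathcal K}\tbinom{|A|}2P^*(A)\le C\epsilon\mu^2+O(\mu^3).$$

As $\eta$ does not depend on $\epsilon$, these sets contribute $o(1)$.

By Appendix A, $P^*(\{i,j\})=p^2e^{W^*_{ij}+O(\mu)}$ with $W^*$ bounded above. By Theorem 1 the sets of two spins thus contribute $\mathbb E\,e^w=\bar g-b$ in the limit. The rest of the total $\bar g$ comes from the window. ∎

## 4 Further results when $Np$ is not small

In this section $\mu\ge\mu_0>0$. We put

$$\phi=g/\bar g,\qquad y(A)=p^{|A|}(1-p)^{N-|A|}\phi^A,\qquad Y=\sum_Ay(A),\qquad \mu_c=\frac{2\ell}{\mathbb E[g\ln(g/\bar g)]} .$$

Note that $\mathbb E\,Y=1$, and that $\phi=e^w$ for $a=1$. Any distribution $P$ satisfying (1) has an entropy $S(P)$ given by

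$$S_0-S(P)=\sum_AP\ln\frac Py+p^2\sum_{i<j}g_{ij}\ln\phi_{ij}.\tag{12}$$

By the law of large numbers, the last term is $(1+o(1))\mu^2\ell/\mu_c$.

### 4.1 Trial distributions

Let $H(x)=x\ln x-x+1$, and let $\mathrm{Poi}_\lambda$ be the Poisson law of mean $\lambda$.

**Lemma.** *Let $\nu$ be a fixed law on $(0,x_{\max}]$ with mean $1$ and second moment $\bar g$, and put $\pi=\int\mathrm{Poi}_{x\mu}\,\nu(dx)$. Assume one of the following:*

*(α) $\mu=o(\ell)$;*

*(β) $\mu/\mu_c\to\rho\in(0,1)$, $x_{\max}<\bar g/\rho$, and $\nu$ charges every interval $(0,\eta)$.*

*Then whp there is a trial distribution with*

$$\sum_AP^\circ\ln(P^\circ/y)\le\mu\,\nu(H)+o(\mu).\tag{13}$$

*In case (α), moreover, $P^\circ(A)=(1+o(1))\,\pi_k\,\phi^A/\binom Nk$ uniformly for $k=|A|\le\delta\ln N$, with some $\delta>0$.*

*Proof.* In both cases $\ln N\sim\ell$. We first choose a cutoff $\bar k$ and measures $R_k$ for $k\le\bar k$.

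In case (α) take $\bar k=\lfloor\delta\ln N\rfloor$ with $(\sup\phi)^{\bar k}\le N^{1/5}$. For a set $B$ with $|B|\le\bar k$, the products $\prod_{i\in B}\phi_{il}$, $l\notin B$, are independent and have mean one. By Hoeffding's inequality [15], their average is within $N^{-1/5}$ of one except with probability $2e^{-N^{1/5}}$. So whp this holds for all such $B$. Adding spins one at a time gives

$$\sum_{A\supseteq B,\ |A|=k}\phi^A=\binom{N-|B|}{k-|B|}\phi^B\big(1+O(N^{-1/6})\big),\qquad |B|\le k\le\bar k.\tag{14}$$

Thus $R_k=\phi^A/\binom Nk$ satisfies (6), with a two-sided bound for every pair.

In case (β) we have $k_*/\mu\to\bar g/\rho$. Take $\bar k=\lfloor(1-\epsilon)k_*\rfloor$, where $(1-\epsilon)\bar g/\rho>x_{\max}$. Use the $R_k$ of fact C for $k\ge3$, and $R_k=\phi^A/\binom Nk$ for $k\le2$.

The law $\pi$ has mean $\mu$ and second factorial moment $\bar g\mu^2$. In both cases the sizes above $\bar k$ contribute $O(N^{-c})$ to these moments and to its mass. All row sums of $\phi$ are $N+O(N^{2/3})$ whp. Hence $\sum_{k\le\bar k}\pi_kR_k$ has mass $1+O(N^{-c})$ and one-spin marginals $p(1+O(N^{-c}))$. Its pair marginals are $p^2g_{ij}-e_{ij}$, where

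$$e_{ij}\ge-Cp^2N^{-c},\qquad \sum_j|e_{ij}|\le Cp^2N^{1-c}.$$

Add $e_{ij}$ to the weight of $\{i,j\}$. Then adjust the singletons and the empty set so that (1) and the normalization hold exactly. A set of size $k\le2$ loses at most $C\ell^2N^{-c-k}$, and in case (α) gains at most as much. Our assumptions give $\pi_0,\pi_1,\pi_2\ge N^{-o(1)}$. The result is therefore a trial distribution, and has the stated form in case (α).

It remains to prove (13). In case (β) the sets of at most two spins have total mass $o(1)$, and $\ln(P^\circ/y)\le\mu+O(1)$ on them, so they contribute at most $o(\mu)$. Every other size $k\le\bar k$, in either case, has mass $(1+o(1))\pi_k$, and on it $P^\circ/y\le(1+o(1))\pi_k/\mathrm{Poi}_\mu(k)$. By convexity,

$$\sum_k\pi_k\ln\frac{\pi_k}{\mathrm{Poi}_\mu(k)}\le\mu\,\nu(H).$$

Each term of this sum is at least $-\mathrm{Poi}_\mu(k)$. Hence the factors $1+o(1)$ and the omitted sizes raise the bound by at most $o(\mu)$. ∎

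We shall use the laws $\nu_s$, $0<s<1$, of mean one on the two points $s$ and $s'=(\bar g-s)/(1-s)$. They have second moment $\bar g$, and $s'$ increases from $\bar g$ to $\infty$ with $s$.

### 4.2 End of the proof of Theorem 1

Let $\mu_0\le\mu=o(\ell)$, so that $a=1$. The weight of $s'$ under $\nu_s$ is at most $\bar g/s'^2$, and $\nu_s(H)\le\bar g\ln s'/s'$. We can thus choose $s\ge1/2$ such that $\nu_s(H)\le\epsilon$ and $s$ has weight at least $1/2$.

By (14), $Y\ge1-o(1)$ whp. Since $\mathbb E\,Y=1$, it follows that $Y\to1$. The Lemma then gives $D(P^\circ,y)\le2\epsilon\mu$ whp. Together with (2) and (12), this proves the formula for the entropy.

The function $F=\ln(P^*/y)$ has degree two, with quadratic coefficients $V_{ij}=W^*_{ij}-\ln\phi_{ij}$. By (2) and (3),

$$\sum_BP^\circ(B)\,|F(B)|\le C\sqrt\epsilon\,\mu .$$

For a polynomial of degree two in independent fair signs, Bonami's inequality [16] states that $\|F\|_4\le3\|F\|_2$. Hölder's inequality then gives $\|F\|_2\le9\|F\|_1$. Applied to the subsets of a nonempty set $A$, this yields

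$$2^{-|A|}\sum_{B\subseteq A}|F(B)|\ge\frac1{36}\Big(\sum_{\{i,j\}\subset A}V_{ij}^2\Big)^{1/2}\ge\frac1{36|A|}\sum_{\{i,j\}\subset A}|V_{ij}| .$$

Sum over $1\le|A|\le\bar k$ with the weights $\mathrm{Poi}_{2s\mu}(|A|)\,\phi^A/\binom N{|A|}$. By (14), the coefficient of $|F(B)|$ on the left is at most

$$(1+o(1))\,\mathrm{Poi}_{s\mu}(|B|)\,\phi^B\Big/\binom N{|B|}\le3P^\circ(B).$$

By (14) again, the right side is at least $c\mu N^{-2}\sum_{i<j}|V_{ij}|$, with $c>0$ independent of $\epsilon$. Hence $N^{-2}\sum_{i<j}|V_{ij}|\le C\sqrt\epsilon$. ∎

### 4.3 Disappearance of the solution

**Theorem 3.** *If $\liminf\mu/\mu_c>1$, then whp no probability distribution satisfies (1). If $\mu/\mu_c\to\rho\in(0,1)$, then $P^*$ exists whp, and:*

*(i) $S/S_0\to1-\rho$;*

*(ii) for every bounded measurable $f$, $\binom N2^{-1}\sum_{i<j}f(g_{ij})\,4J^*_{ij}\to\mathbb E[f(g)\ln(g/\bar g)]$;*

*(iii) the law of $|A|/\mu$ under $P^*$ converges weakly to the law of mean one on the two points*

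$$x_-=\frac{\bar g(1-\rho)}{\bar g-\rho},\qquad x_+=\frac{\bar g}\rho .$$

*Proof.* By Jensen's and Markov's inequalities, whp $\sum_AP\ln(P/y)\ge-\ln Y\ge-\ell$ for every distribution $P$. If $P$ satisfies (1), then (12) gives

$$0\le S(P)\le\mu(\ell+1)-(1+o(1))\mu^2\ell/\mu_c+\ell .$$

This is impossible when $\liminf\mu/\mu_c>1$.

Now let $\rho<1$, and note that $s'=x_+$ for $s=x_-$. Apply case (β) of the Lemma to a mixture of the laws $\nu_s$, with most of its weight on one $s$ just below $x_-$ and the rest on a sequence decreasing to zero. This shows that $P^*$ exists. As $P^*$ maximizes the entropy, (12) and (13) give

$$-\ell\le\sum_AP^*\ln(P^*/y)\le\mu\,\nu_{x_-}(H)+o(\mu).\tag{15}$$

Hence $2(S_0-S)/\mu^2\to\mathbb E[g\ln(g/\bar g)]$, which is (i).

The same limit holds for the data $g+tf(g)$ when $|t|$ is small. The quantity $S_0-S$ is convex in $t$, with derivative $p^2\sum_{i<j}f(g_{ij})W^*_{ij}$ at $t=0$. The limit is differentiable in $t$, so the derivatives converge. This is (ii).

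For (iii), fix $\gamma>0$. Put $u(k)=\mu H(k/\mu)$ for $k\le(1+\gamma)k_*$, and $u(k)=\eta\binom k2$ for larger $k$. Consider $\sum_Ay(A)e^{u(|A|)}$. The sizes $k\le(1+\gamma)k_*$ contribute $O(\ell)$ in expectation, since $\mathrm{Poi}_\mu(k)\le e^{-\mu H(k/\mu)}$. For small $\eta$ the larger sizes contribute at most $p^3$ whp, by fact B and (11) with $a=1$ and $\tau<0$. So the sum is at most $\ell^2$ whp, and Jensen's inequality with (15) gives

$$\langle u(|A|)\rangle\le\sum_AP^*\ln(P^*/y)+2\ln\ell\le\mu\,\nu_{x_-}(H)+o(\mu).$$

In particular, the sizes above $(1+\gamma)k_*$ contribute $O(\mu)=o(\mu^2)$ to $\langle|A|^2\rangle$. As $\gamma$ is arbitrary, every limit law $\nu$ of $|A|/\mu$ lives on $[0,x_+]$, has moments $1$ and $\bar g$, and satisfies $\nu(H)\le\nu_{x_-}(H)$.

Let $q$ be the quadratic that is tangent to $H$ at $x_-$ and equal to $H$ at $x_+$. Since $H'''<0$, we have $H>q$ at every other point of $[0,x_+]$. But $\nu(H-q)\le\nu_{x_-}(H-q)=0$. Thus $\nu=\nu_{x_-}$. ∎

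The loop resummation does not detect this threshold. Up to a matrix of norm $O(p\sqrt N)$ whp, $\mathbf M$ is positive semidefinite of rank one. So $\mathrm{Id}+\mathbf M$ stays positive definite as long as $N=o(p^{-2})$.

### 4.4 Application to a two-valued ensemble

Let $g$ be $1/3$ or $5/2$ with equal probabilities. Then $\bar g=17/12$ and $a_c\simeq0.18$. Theorem 1 gives the following limits of $e^{4J^*_{ij}}$, for all but a vanishing fraction of the pairs.

| | $b$ | $g_{ij}=1/3$ | $g_{ij}=5/2$ |
|---|---|---|---|
| $0<a\le a_c$ | $0$ | $1/3$ | $5/2$ |
| $a=1/2$ | $1/6$ | $1/4$ | $9/4$ |
| $a=1$, $\mu=o(\ell)$ | $5/12$ | $4/17$ | $30/17$ |

For $N=p^{-1/2}$ the expansion returns the first row, with corrections $O(\sqrt p)$, whereas the true couplings are in the second. Bursts of about $15.3\ln N$ spins then supply a fraction $2/17$ of the active pairs. The solution disappears at $Np\simeq4.27\ln(1/p)$.

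## 5 Perspectives

Two questions remain open within this ensemble. Above $a_c$ we control the mean error on the couplings, but not the largest one. For $\mu$ proportional to $\ell$ we determine only the averages in Theorem 3(ii), and not the individual couplings.

It would also be natural to let the law of $g_{ij}$ depend on the cell types of $i$ and $j$. We expect different parts of a burst to freeze separately, so that (7) would involve several exponents.

Finally, our results are asymptotic in $\ln(1/p)$, which is modest in experiments. Finite-size corrections are needed before (7) can be compared with recordings.

## Appendix A. The comparison inequality

Let $P^\circ=Q$ on sets of at least three spins, and $P^\circ(\{i,j\})=p^2r_{ij}$. The remaining weights are fixed by (1) and normalization. Bonferroni's inequalities give

$$p(1-\Gamma\mu)\le P^\circ(\{i\})\le p,\qquad P^\circ(\emptyset)=1-\mu+O(\mu^2).$$

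So $P^\circ$ is a trial distribution. The same bounds hold for $P^*$.

We first bound $D(P^\circ,y)$. The sets of at most one spin contribute $O(\mu^3)$. A pair contributes at most $p^2[d(r_{ij},e^{W_{ij}})+\Gamma\mu]$. Since $Q(A)\le1$ and $\mu\le1$, a larger set contributes at most $Q(A)[\ell|A|-W(A)]+y(A)$. The total is at most the right side of (4).

On the other hand,

$$P^*(\{i,j\})=e^{W^*_{ij}}\,\frac{P^*(\{i\})P^*(\{j\})}{P^*(\emptyset)}=p^2e^{W^*_{ij}+O(\mu)} .$$

This is at most $\Gamma p^2$, so $W^*$ is bounded above. Keeping only the pairs gives $D(P^\circ,P^*)\ge p^2\sum_{i<j}d(r_{ij},e^{W^*_{ij}})-O(\mu^3)$. Now (2) gives (4).

## Appendix B. Weight of the large sets

Let $|f|\le f_0$. Then

$$T_k\le\frac{\mu^ke^{f_0\binom k2}}{k!}=\frac{\mu^3e^{3f_0}}{k!}\Big(\mu\,e^{f_0(k+2)/2}\Big)^{k-3}.$$

If $a<1$, then $\mu=e^{-(1-a+o(1))\ell}$, and the bracket is at most one for $k\le(1-a)\ell/f_0$. This proves the first claim.

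For $\theta\le1$ we have $(\sum x_i)^\theta\le\sum x_i^\theta$. Thus $\ln\mathbb E\,T_k^\theta$ is at most the left side of (5). The sum in the second claim therefore has $\theta$-th moment at most $\sum_{k>\delta\ell}e^{-ck^2}=o(p^{3\theta})$. Markov's inequality concludes the proof.

## Appendix C. Construction of the bursts

**Second moment.** We first work inside a set $U$ of $n=\lceil N^{1-\epsilon/2}\rceil$ spins, so that $k\le(1-\epsilon/2)\,2\ln n/I$. Put $v=\mathbb E\phi^2>1$, $\delta=1/(4\ln v)$ and $I'=(1+\epsilon/4)I$.

Call a $k$-set $A$ *good* if $\phi^B\le e^{I'\binom{|B|}2}$ for all $B\subseteq A$ with $|B|\ge\delta\ln n$. Under the law tilted by $\phi^A$, the $\ln\phi_{ij}$ inside $A$ are independent, bounded and of mean $I$. By Hoeffding's inequality and a union bound over $2^k$ subsets, $A$ fails to be good with tilted probability at most $e^{-c\ln^2n}$. Define

$$\xi_{ij}=\binom{n-2}{k-2}^{-1}\sum_{A\ni i,j,\ A\text{ good}}\phi^A .$$

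Then $\mathbb E[\xi_{ij}\phi_{ij}]\ge v-Ce^{-c\ln^2n}$.

In $\mathbb E\,\xi_{ij}^2$, the fraction of pairs $(A,A')$ with $|A\cap A'|=s$ is at most $(k^2/n)^{s-2}$. Averaging over the links outside the intersection shows that such a pair contributes at most $v^{\binom s2}$. If $s\ge\delta\ln n$, goodness also gives the bound $e^{I'\binom s2}$. Using $\binom s2=1+(s-2)(s+1)/2$, we obtain:

- the term $s=2$ is at most $v$;
- a term with $3\le s<\delta\ln n$ is at most $v\,(k^2n^{-3/4})^{s-2}$;
- a term with $s\ge\delta\ln n$ is at most $C(Ck^2n^{-\epsilon/4})^{s-2}$.

Hence $\mathbb E(\xi_{ij}-\phi_{ij})^2\le n^{-1/2}$ for large $n$.

**Removal of overloaded pairs.** Call a pair *overloaded* if $\xi_{ij}>\phi_{ij}+n^{-1/8}$. For such a pair, $\xi_{ij}\le Cn^{1/4}(\xi_{ij}-\phi_{ij})^2$. Discard every set that contains an overloaded pair, and let $X^U_{ij}$ be what remains of $\xi_{ij}$.

The total loss $\sum_{i<j}(\xi_{ij}-X^U_{ij})$ is at most $\binom k2$ times the sum of the overloaded $\xi_{ij}$. By symmetry, each pair loses at most $Ck^2n^{-1/4}$ in expectation. Therefore

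$$0\le X^U_{ij}\le\phi_{ij}+n^{-1/8},\qquad \mathbb E|X^U_{ij}-\phi_{ij}|\le n^{-1/5}.$$

Let $R^U(A)=\phi^A/\binom nk$ on the remaining good sets, and zero elsewhere.

**Averaging over $U$.** Let $R_k$ be the average of $R^U$ over all $U$. Then $R_k(A)\le\phi^A/\binom Nk$, and $X_{ij}$ is the average of $X^U_{ij}$ over $U\ni i,j$. This gives the first inequality in (6).

For fixed $i$, the mean of $|X_{ij}-\phi_{ij}|$ over $j$ is at most the average $\bar\zeta$, over $U\ni i$, of the bounded variables

$$\zeta_U=\frac1{n-1}\sum_{j\in U\setminus\{i\}}|X^U_{ij}-\phi_{ij}| .$$

Sets $U$ that meet only in $i$ give independent variables. So $\bar\zeta$ is an average of means of $m=\lfloor(N-1)/(n-1)\rfloor$ independent variables. By convexity of the exponential, Hoeffding's bound applies to $\bar\zeta$ [15, Section 5]. Thus $\bar\zeta\le n^{-1/5}+m^{-1/3}$ except with probability $e^{-cm^{1/3}}$. Since $m$ is of order $N^{\epsilon/2}$, a union bound over $i$ and $k$ completes the proof.

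## Appendix D. The perturbative regime

Allow individual probabilities $p_i$, and write

$$W_{ij}=\ln g_{ij}+V_{ij},\qquad \omega(A)=e^{W(A)}\prod_{i\in A}p_ie^{s_i},\qquad Z_B=\sum_{A\supseteq B}\frac{\omega(A)}{\omega(B)} .$$

For the Ising model with weights $\omega$, the conditions $\langle n_i\rangle=p_i$ and $\langle n_in_j\rangle=p_ip_jg_{ij}$ read

$$s_i=\ln\frac{Z_\emptyset}{Z_i},\qquad V_{ij}=\ln\frac{Z_iZ_j}{Z_\emptyset Z_{ij}} .\tag{16}$$

**Proof of (10).** On a cluster $U$ of fixed size, each $Z_B$ is a polynomial in the $p_i$ equal to one at the origin. By the implicit function theorem, the solution $W^U$ is analytic near the origin, uniformly in the $g_{ij}$, and equals $\ln g$ there.

The diagrams whose spins are exactly those of $U$ sum to

$$\frac14\sum_{\{i,j\}\subseteq U'\subseteq U}(-1)^{|U\setminus U'|}\,W^{U'}_{ij}.$$

Setting $p_l=0$ removes spin $l$ from the equations of the other spins. This sum therefore vanishes when $p_l=0$ for some $l\in U\setminus\{i,j\}$, and so it is $O(p^{|U|-2})$. Summing over the clusters with at most $k$ spins gives (10).

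**Proof of Theorem 2(i).** Take all $p_i=p$, and choose $\eta>0$ with $\mathbb E(ge^{2\eta})^a<1$. Consider the box $|s_i|,|V_{ij}|\le\eta$, and let $|B|\le2$.

By fact B with $f=\ln g+2\eta$ and $\theta=a$, whp the sets larger than $\delta\ell$ have total weight at most $p^3$ throughout the box. They contribute $O(p)$ to $Z_B$.

With $f_0=\ln\Gamma+\eta$, the sets obtained by adding $t$ spins to $B$ contribute at most $(e^\eta\mu)^te^{f_0t(t+3)/2}/t!$. As in Appendix B, the sum over $1\le t\le\delta\ell$ is $O(\mu)$ for small $\delta$.

Thus $Z_B=1+O(\mu)$ uniformly, and the right sides of (16) map the box into itself. Brouwer's theorem gives a solution with $V_{ij}=O(\mu)$. By uniqueness it is $P^*$. ∎

## References

1. V. Sessak and R. Monasson, J. Phys. A **42**, 055001 (2009); arXiv:0811.3574.
2. E. Schneidman, M. J. Berry, R. Segev and W. Bialek, Nature **440**, 1007 (2006).
3. Y. Roudi, S. Nirenberg and P. E. Latham, PLoS Comput. Biol. **5**, e1000380 (2009); arXiv:0811.0903.
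4. I. Csiszár, Ann. Probab. **3**, 146 (1975).
5. B. Derrida, Phys. Rev. B **24**, 2613 (1981).
6. M. R. Evans and B. Derrida, J. Stat. Phys. **69**, 427 (1992).
7. B. Bollobás and P. Erdős, Math. Proc. Cambridge Philos. Soc. **80**, 419 (1976).
8. E. Arias-Castro and N. Verzelen, Ann. Statist. **42**, 940 (2014).
9. V. Rostami, P. G. L. Porta Mana and M. Helias, arXiv:1605.04740.
10. L. Di Carlo, F. Mignacco, C. W. Lynn and W. Bialek, arXiv:2504.15197.
11. M. Castellana and W. Bialek, Phys. Rev. Lett. **113**, 117204 (2014); arXiv:1312.0886.
12. L. Koralov, Lett. Math. Phys. **71**, 135 (2005).
13. F. Frommer, T. Kuna and D. Tsagkarogiannis, arXiv:2604.14681.
14. M. J. Wainwright and M. I. Jordan, Found. Trends Mach. Learn. **1**, 1 (2008), Chapter 3.
15. W. Hoeffding, J. Amer. Statist. Assoc. **58**, 13 (1963).
16. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014), Chapter 9.
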